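# Margin-Free Generalization of Rankboost with Weighted Minima under Regular Rank Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Rankboost with the minimum weighted group ranks (MWGR) learner has been observed not to overfit as boosting continues. We prove that this holds for any number of rounds, any nonnegative weights and any margins, provided the rank distribution satisfies a regularity condition (a bounded density suffices). For $N$ independent training pairs and any fixed number $n\ge2$ of rankers, the expected largest gap between training and test ranking loss over all MWGR ensembles is $O((\log N)^{3/4}/\sqrt N)$. Uniform ranks attain this order. With high probability every ensemble without training errors has test loss $O(1/\sqrt N)$, which is minimax optimal. If the constant must be polynomial in $n$, the best exponent of $1/N$ in a bound on the gap is exactly $1/3$. Concavity alone does not give these guarantees: for uniform ranks, replacing the weighted minimum by a weighted sum raises the gap to at least order $N^{-2/(n+3)}$.

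**Keywords:** rankboost, ranking, concave learners, regularization, uniform convergence

## 1. Combining Ranks

In a rank combination problem several systems order the same instances, and we wish to learn a better order from theirs. The systems may be search engines ordering documents, or face recognizers ordering a gallery. With $n\ge 2$ rankers, an instance is described by its normalized ranks $y\in[0,1]^n$, small values being better. A *ranking function* $H$ places $y$ ahead of $y'$ when $H(y)<H(y')$.

The feedback is a random pair $(Y,Y')$, with distribution $Q$, in which $Y$ ought to be placed ahead of $Y'$. The ranking loss is

$$L(H)=Q\{H(Y)\ge H(Y')\}.$$

The training loss $L_N(H)$ is the frequency of the same event among $N\ge3$ independent pairs. We measure how much a class $\mathcal C$ of ranking functions can overfit by its *gap*,

$$\Delta_N(\mathcal C,Q)=\mathbb E\sup_{H\in\mathcal C}|L_N(H)-L(H)|.$$

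The gap depends only on the orderings that $\mathcal C$ induces. Functions that are numerically almost equal can induce very different orderings, so a class that is small for regression may be large for ranking.

## 2. Rankboost with Weighted Minima

Rankboost (Freund et al., 2003) builds $H=\sum_{t=1}^Tw_th_t$ by adding one weak learner per round. Melnik, Vardi and Zhang (2007) showed that their principle of three-point consistency in preference and confidence amounts to $H$ being nondecreasing and concave. To enforce it they used positive weights and the MWGR learners

$$h(y)=\min\{1,\ \gamma_jy_j: j\in G\},\qquad G\subseteq\{1,\dots,n\},\quad\gamma_j>0 .$$

Let $\mathcal H_n$ be the class of all finite sums of these learners with nonnegative weights. Neither $T$, the weights nor the coefficients are bounded.

We also consider the larger class $\mathcal M_n$, built in the same way from the learners $\min_j\psi_j(y_j)$. Here the $\psi_j$ are arbitrary continuous, nondecreasing, concave functions on $[0,1]$.

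The orderings of $\mathcal H_n$ shatter arbitrarily many pairs, as the construction in Section 6.2 shows. Some condition on $Q$ is therefore needed. Write $\mathbf 1=(1,\dots,1)$, compare vectors componentwise, and call a set $A$ *increasing* if $y\in A$ and $y'\ge y$ imply $y'\in A$.

**Definition 1. Regular distributions:** *Let $B\ge1$. The distribution $Q$ is $B$-regular if there is a probability measure $P$ on $[0,1]^n$ such that*

$$Q\le B\,(P\otimes P)\qquad\text{and}\qquad P\big(A\setminus(A+s\mathbf 1)\big)\le Bs \tag{1}$$

*for all increasing Borel sets $A\subseteq\mathbb R^n$ and all $s>0$.*

Shifting one coordinate at a time shows that the uniform $P$ satisfies the second condition with $B=n$. Hence every $Q$ with density at most $b$ is $\max(b,n)$-regular. A density is not necessary: the second condition also holds when all rankers agree and $P$ is uniform on the diagonal. If two instances are drawn independently from $P$ and then ordered by an arbitrary noisy label, the first condition holds with $B=2$.

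Our bounds in terms of $N$ use Eq. 1 only for $s\ge N^{-1/2}$. They therefore also cover discrete ranks that are regular down to this scale.

## 3. Rankboost, the Number of Rounds and Generalization

Melnik et al. (2007) found that the test error of MWGR ensembles did not move away from the training error after convergence. They credited the shape of the weak learner, but gave no generalization bound.

The standard bounds for boosting do not supply one for the whole class. The bound of Freund et al. (2003) grows with the number of rounds. Margin bounds (Schapire et al., 1998; Rudin and Schapire, 2009) avoid this, but they lose their force when the normalized margins are small. The recent tight analysis of adaboost by Høgsgaard (2026) assumes a weak learner with a guaranteed edge. The general results of Agarwal et al. (2005) and Clémençon et al. (2008) need a complexity estimate for the induced orderings, which is what is missing here.

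The closest work on shape constraints is that of Fang et al. (2021). They proved regression rates that depend on the dimension only through constants and logarithms, for nonnegative sums of indicators of boxes. Such results do not carry over to orderings. Indeed, Theorem 4 shows that for ranking this same class suffers from the curse of dimensionality.

In this paper we determine the gap of MWGR ensembles for regular distributions.

- For fixed $n$ the gap is $O((\log N)^{3/4}/\sqrt N)$, and this order is attained (Theorem 1). The lower bound already comes from additive functions of two rankers. Further rankers, and interactions of every order among them, affect only the constant.
- For fixed $n$, ensembles without training errors have the minimax optimal test loss $O(1/\sqrt N)$ (Theorem 2).
- The gap is at most a polynomial in $n$ and $B$ times $(\log N)^{2/3}N^{-1/3}$, even for $\mathcal M_n$. No bound that is polynomial in $n$ has a better exponent (Theorem 3).
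- The bounds on the gap fail if we keep concavity without the minimum, or the minimum without concavity (Theorem 4).

Since the bounds are uniform, they hold simultaneously for all rounds of rankboost, whatever heuristic selects the learners. We start with the structure of the orderings, which is the basis of all the upper bounds.

Throughout, $c$ and $C$ are positive absolute constants, $K$ is a quantity bounded by $(nB)^C$, and $K'$ is a constant depending only on $n$ and $B$. All may change from line to line.

## 4. The Orderings of an Ensemble

### 4.1 Search Engine Example

Consider two search engines and the function $H=10^6\min\{1,100y_1,100y_2\}+H_0$, where $H_0$ is an ensemble of total weight one. The first term deals with documents in the top percentile of either engine. On the remaining documents it is constant, so $H_0$ orders them, with normalized margins below $10^{-6}$. An ensemble may contain any number of such tiers.

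Two things keep the ordering simple. The region that a tier leaves to later tiers is a box, and nested boxes have limited total width. Within a tier, concavity makes near ties rare. We now show that every ensemble decomposes in this way.

### 4.2 Deficits and Rounding

Fix an integer $m\ge1$. The *deficit* of $H\in\mathcal M_n$ is

$$F(z)=H(\mathbf 1)-H(\min\{z/m,\mathbf 1\}),\qquad z\in[0,\infty)^n .$$

The deficit of a learner $h=\min_j\psi_j$ is $\max_j\phi_j(z_j)$, where $\phi_j(s)=\big(h(\mathbf 1)-\psi_j(\min\{s/m,1\})\big)_+$. Thus we may write

$$F(z)=\sum_tw_t\max_j\phi_{tj}(z_j),\qquad F_j(s)=\sum_tw_t\phi_{tj}(s).$$

Each $\phi_{tj}$ is continuous, convex, nonincreasing, and zero on $[m,\infty)$. For $H\in\mathcal H_n$, absorbing $h_t(\mathbf 1)$ into $w_t$ gives $\phi_{tj}(s)=(1-\beta_{tj}s)_+$ with $\beta_{tj}>0$ for $j\in G_t$, and $\phi_{tj}=0$ otherwise. In all cases $F$ is convex and nonincreasing, and

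$$\max_jF_j(z_j)\le F(z)\le\sum_jF_j(z_j). \tag{2}$$

Let $\mathcal Z=\{0,\dots,m+1\}^n$ and $E_F=\{(z,z')\in\mathcal Z^2:F(z)\le F(z')\}$. With $Z=\lfloor mY\rfloor$ and $Z'=\lfloor mY'\rfloor$,

$$\{(Z,Z'+\mathbf 1)\in E_F\}\subseteq\{H(Y)\ge H(Y')\}\subseteq\{(Z+\mathbf 1,Z')\in E_F\}. \tag{3}$$

Suppose that $Q$ is $B$-regular. Let $\bar P$ be the equal mixture of the distributions of $\lfloor mX\rfloor$ and $\lfloor mX\rfloor+\mathbf 1$, where $X\sim P$. Let $R$ denote the distribution of either of the two lattice pairs in Eq. 3, and $R_N$ its empirical version. Both $R$ and the distribution of $(Z,Z')$ are at most $4B\,\bar P\otimes\bar P$. For increasing $A\subseteq\mathbb Z^n$ and integers $k\ge1$, Eq. 1 gives

$$\bar P\big(A\setminus(A+k\mathbf 1)\big)\le Bk/m. \tag{4}$$

Taking $A=\{z\ge-k\mathbf 1:F(z+k\mathbf 1)<\theta\}$, we obtain for every $\theta$

$$\bar P\{z:F(z+k\mathbf 1)<\theta\le F(z)\}\le Bk/m. \tag{5}$$

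The same holds with $<$ and $\le$ exchanged inside the braces.

If the last event in Eq. 3 occurs and the first does not, then either $F(Z+\mathbf 1)\le F(Z')<F(Z)$ or $F(Z'+\mathbf 1)<F(Z)\le F(Z')$. By Eq. 5 this has probability at most $K/m$. Therefore, summing over the two choices of $R$,

$$\Delta_N\le K/m+\sum_R\mathbb E\sup_F|(R_N-R)(E_F)|. \tag{6}$$

### 4.3 Levels and Widths

Put $\lambda_j(s)=\lceil\log_2F_j(s)\rceil$, with the value $-\infty$ when $F_j(s)=0$. The *level* of $z\in\mathcal Z$ is $\lambda(z)=\max_j\lambda_j(z_j)$. For an integer $\ell$, let $a^\ell_j$ be the least integer $s\ge0$ with $F_j(s)\le2^\ell$. The points of level at most $\ell$ form the box $D_\ell=\{z\in\mathcal Z:z\ge a^\ell\}$.

**Definition 2. Occupied levels and their widths:** *An integer $\ell$ is occupied if it is the level of some point of $\mathcal Z$. Its width is*

$$W_\ell=\lceil V_\ell\rceil,\qquad V_\ell=2^{-\ell}\sum_j\sum_{s=a^\ell_j}^{\infty}F_j(s).$$

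Let $r=\lceil\log_2n\rceil+1$, so that $2n\le2^r<4n$. Define

$$S_\ell=D_\ell\setminus D_{\ell-r},\qquad \Pi_\ell=S_\ell^2\setminus D_{\ell-1}^2,\qquad E_\ell=E_F\cap\Pi_\ell,$$

$$E^{\rm far}=\{(z,z')\in\mathcal Z^2:\lambda(z)+r\le\lambda(z')\}.$$

**Lemma 1:** *The set $E_F$ is the disjoint union of $E^{\rm far}$ and the sets $E_\ell$ with $\ell$ occupied. The widths of the occupied levels are positive integers with $\sum_\ell W_\ell\le4nm$.*

**Proof:** By Eq. 2, $2^{\lambda(z)-1}<F(z)\le n2^{\lambda(z)}$ when the level is finite, and $F(z)=0$ otherwise. So $\lambda(z)+r\le\lambda(z')$ implies $F(z)<F(z')$, unless both levels are $-\infty$, in which case the values are equal. The same applies with $z$ and $z'$ exchanged. Every other pair has finite levels that differ by less than $r$. It lies in $\Pi_\ell$ exactly when $\ell$ is the larger of the two. This proves the first statement.

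For fixed $j$ and $s$, the sum of $2^{-\ell}F_j(s)$ over all $\ell$ with $2^\ell\ge F_j(s)$ is at most 2, and it is zero for $s\ge m$. Hence $\sum_\ell V_\ell\le2nm$. An occupied level has $V_\ell>1/2$, and so $W_\ell\le2V_\ell$. ∎

### 4.4 Near Ties within a Level

Fix an occupied level and write $f=2^{-\ell}F$, $f_j=2^{-\ell}F_j$, $a=a^\ell$ and $W=W_\ell$. Since the $f_j$ are nonincreasing, the definition of the width gives

$$f_j(a_j)\le1\ \text{ for all }j,\qquad \sum_jf_j(a_j+x)\le W/x\ \text{ for all }x>0. \tag{7}$$

**Lemma 2:** *We have $\bar P(S_\ell)\le KW/m$. For $\delta\ge1/(2W)$ and any $\theta$, each of the sets*

$$\{z\in S_\ell:z\not\ge a+\delta W\mathbf 1\},\qquad\{z\in S_\ell:|f(z)-\theta|\le\delta\}$$

*has $\bar P$-probability at most $K\delta W/m$.*

**Proof:** By Eq. 4, $\bar P\{z\ge a,\ z\not\ge a+x\mathbf 1\}\le B\lceil x\rceil/m$. This handles the first set. Every $z\in S_\ell$ has $f_j(z_j)>2^{-r}$ for some $j$, and then $z_j<a_j+2^rW$ by Eq. 7. Hence $\bar P(S_\ell)\le2^rBW/m$.

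For the second set let $x_0=2^{r+1}W$. If $z\in S_\ell$, then $f(z)>2^{-r}$ and $f(z+x_0\mathbf 1)\le2^{-r-1}$, by Eqs. 2 and 7. Convexity gives

$$f(z)-f(z+k\mathbf 1)>\frac{k}{4^{r+1}W},\qquad0<k\le x_0 .$$

Take $k=\lceil2\cdot4^{r+1}\delta W\rceil\le K\delta W$. If $k\le x_0$, every point of the second set satisfies $f(z+k\mathbf 1)<\theta-\delta\le f(z)$, and Eq. 5 bounds the probability by $Bk/m$. If $k>x_0$, then already $\bar P(S_\ell)\le Bk/m$. ∎

## 5. The Complexity of the Levels

### 5.1 Covering a Single Level

Let $p=(2n+1)/(2n+2)$ and, with sufficiently large constants,

$$J(\delta)=Cn^2\delta^{-2}\log^2(1/\delta)\ \text{ for }\mathcal M_n,\qquad J(\delta)=K'\delta^{-p}\ \text{ for }\mathcal H_n .$$

Theorem 1 rests on the fact that $p<1$ for every $n$.

**Lemma 3:** *Fix $a\ge0$ and $W>0$, and let $\delta\le1/2$ be a power of two. In either class, the deficits satisfying Eq. 7 can be split into at most $e^{J(\delta)}$ cells, so that two members of a cell differ by at most $8n\delta$ at every $z\ge a+\delta W\mathbf 1$.*

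**Proof:** Put $g(x)=f(a+Wx)$ for $x\ge0$, so that $0\le g\le n$. As a function of $x_j$ alone, $g$ is convex and nonincreasing, and it varies by at most $f_j(a_j)\le1$. Let $d_j(x)$ be minus its right derivative. Then $d_j$ is nonincreasing in $x_j$ and $0\le d_j(x)\le1/x_j$.

Let $\Gamma=(\delta^2\mathbb Z\cap[\delta,1/\delta])^n$, which has at most $\delta^{-3n}$ points. Given $x\ge\delta\mathbf 1$, truncating its coordinates at $1/\delta$ changes $g$ by at most $\delta$, by Eq. 7. Rounding down to $\Gamma$ then changes $g$ by at most $n\delta$. It suffices to find cells whose members agree to within $4n\delta$ on $\Gamma$.

**Case 1: The class $\mathcal M_n$.** Write $\max_j\phi_{tj}$ as the integral over $u>0$ of the indicator that some $\phi_{tj}$ exceeds $u$. On $\Gamma$, this indicator is the constant 1 or has the form $\mathbb I[x\not\ge x^*]$ with $x^*\in\Gamma$. These $|\Gamma|+1$ functions include zero, and $g(0)\le n$. Hence $g/n$ is a convex combination of them.

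We now use Maurey's sampling argument, as in Schapire et al. (1998). By Hoeffding's inequality and a union bound, some average of $\lceil\delta^{-2}\log(2|\Gamma|)\rceil$ of these functions is within $\delta$ of $g/n$ on all of $\Gamma$. There are at most $e^{J(\delta)}$ such averages, and we use one cell for each.

**Case 2: The class $\mathcal H_n$.** Here the partial derivatives are multivariate distribution functions. Fix $j$, and let $z=a+Wx$ with $x\in\Gamma$. Term $t$ contributes $Ww_t\beta_{tj}$ to $d_j(x)$ if

$$j\in G_t,\qquad\beta_{tj}z_j<1,\qquad\beta_{tj}z_j<\beta_{tk}z_k\ \text{ for all }k\in G_t\setminus\{j\}.$$

Otherwise it contributes nothing. For $j\in G_t$, let $v_t$ have $j$-th coordinate $\beta_{tj}$ and $k$-th coordinate $\beta_{tj}/\beta_{tk}$, read as 0 for $k\notin G_t$. Let $\zeta(x)$ have $j$-th coordinate $1/z_j$ and $k$-th coordinate $z_k/z_j$. The displayed inequalities say that $v_t<\zeta(x)$ in every coordinate.

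For a power of two $u\in[\delta,1/\delta]$, let $\nu_{j,u}$ put mass $uWw_t\beta_{tj}$ at $v_t$, for every $t$ with $j\in G_t$ and $\beta_{tj}(a_j+Wu)<1$. This mass is at most $w_t(1-\beta_{tj}a_j)$, so the total is at most $f_j(a_j)\le1$. Moreover,

$$u\,d_j(x)=\nu_{j,u}\{v:v<\zeta(x)\}\qquad\text{whenever }x_j\ge u .$$

Let $\eta$ be the least power of two with $\eta\ge\delta^{1/(n+1)}$. Let $\Gamma_0$ consist of the points of $\Gamma$ each of whose coordinates has the form $u(1+i\eta)$, with $u$ as above and $i\in\{0,\dots,1/\eta-1\}$. We specify a cell by the following data:

- the values $\lfloor g/\delta\rfloor$ on $\Gamma_0$;
- for each $j$ and $u$, the class of $\nu_{j,u}$ in Lemma 7 of Appendix A, for the points $\zeta(x)$, $x\in\Gamma$, and accuracy $\delta/\eta$.

The logarithm of the number of cells is at most

$$K'(\eta^{-n}+\eta/\delta)\log^{2n+2}(2/\delta)\le K'\delta^{-p}.$$

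Given $x\in\Gamma$, round it down to $\Gamma_0$ and walk back one coordinate at a time. The $j$-th segment has length at most $\eta u$ and lies in $\{x_j\ge u\}$, for a suitable $u$. The decrease of $g$ along it is the integral of $d_j$. By monotonicity, this integral is within $\delta^2/u\le\delta$ of its left Riemann sum with step $\delta^2$. For two members of a cell the Riemann sums differ by at most $\eta u\cdot\delta/(\eta u)=\delta$. Their values at $x$ therefore differ by at most $(3n+1)\delta$. ∎

A *bracket* is a pair of sets $E^-\subseteq E^+$. It covers every set between them, and its size is the probability of $E^+\setminus E^-$. The *type* of an occupied level is $(a^\ell,a^{\ell-1},a^{\ell-r},W_\ell)$. It determines $S_\ell$ and $\Pi_\ell$, and there are at most $4nm(m+1)^{3n}$ types.

**Lemma 4:** *Fix a type of width $W$. Then $R(\Pi_\ell)\le KW^2/m^2$. For every power of two $\delta\in[1/(2W),1/2]$, all sets $E_\ell$ of this type are covered by at most $e^{J(\delta)}$ brackets inside $\Pi_\ell$. Each has size at most $K\delta W^2/m^2$ under both choices of $R$.*

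**Proof:** The first claim follows from Lemma 2. For the second, let $\Theta=\{z\ge a+\delta W\mathbf 1\}$. Choose a representative $f_0$ of each cell of Lemma 3 that contains some $f=2^{-\ell}F$ of this type, and set

$$E^-=\Pi_\ell\cap\Theta^2\cap\{f_0(z)\le f_0(z')-16n\delta\},$$

$$E^+=(\Pi_\ell\setminus\Theta^2)\cup\big(\Pi_\ell\cap\{f_0(z)\le f_0(z')+16n\delta\}\big).$$

Then $E^-\subseteq E_\ell\subseteq E^+$. A pair in $E^+\setminus E^-$ lies in $S_\ell^2$. It either has a point outside $\Theta$ or satisfies $|f(z)-f(z')|\le32n\delta$. Now apply Lemma 2 and $R\le4B\,\bar P\otimes\bar P$. ∎

### 5.2 Summing over the Levels

The next lemma shows that a level contributes to the gap in proportion to its width.

**Lemma 5:** *Take $m=\lfloor(N/\log N)^{1/2}\rfloor$ for $\mathcal H_n$, and $m=\lfloor(N/\log^2N)^{1/3}\rfloor$ for $\mathcal M_n$. Then*

$$\mathbb E\sup_F|(R_N-R)(E_F\setminus E^{\rm far})|$$

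*is at most $K'/m$ in the first case and $K/m$ in the second.*

**Proof:** Consider a set $E_\ell$ of width $W$. Let $\delta_k=2^{-k}$, and let $k^*$ be the least $k\ge1$ with $2^k\ge W$. For $1\le k\le k^*$ let $E^\pm_{(k)}$ be its bracket at accuracy $\delta_k$, and put $E^\pm_{(0)}=\emptyset$. The increments

$$\xi_k^\pm=\mathbb I_{E^\pm_{(k)}}-\mathbb I_{E^\pm_{(k-1)}}$$

are bounded by 1 and have second moment at most $K\delta_kW^2/m^2$, by Lemma 4. For a given type and $k$, at most $2e^{2J(\delta_k)}$ increments occur as $F$ and $\ell$ vary.

Put $u_k=2J(\delta_k)+Cn\log N$. We apply Bernstein's inequality with a union bound over types, $k$ and increments. With probability at least $1-1/N$, all increments satisfy

$$|(R_N-R)\xi_k^\pm|\le K\frac Wm\sqrt{\frac{\delta_ku_k}{N}}+\frac{2u_k}{N}.$$

The last bracket has size at most $KW/m^2$. Hence, on this event and for all $F$ and $\ell$,

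$$|(R_N-R)(E_\ell)|\le\frac{KW}{m^2}+K\sum_{k=1}^{k^*}\Big(\frac Wm\sqrt{\frac{\delta_ku_k}{N}}+\frac{u_k}{N}\Big). \tag{8}$$

For $\mathcal H_n$ we have $u_k/N\le K'\delta_k^{-p}/m^2$. Since $p<1$, the series $\sum_k\delta_k^{(1-p)/2}$ converges, and Eq. 8 is at most $K'W/m^2$.

For $\mathcal M_n$ we have $u_k/N\le K\delta_k^{-2}/m^3$, because $1/\delta_k\le8nm$. The sum in Eq. 8 is then at most $K(W^{3/2}m^{-5/2}+W^2m^{-3})$. This is at most $KW/m^2$, because $W\le4nm$.

In both cases we sum over the occupied levels by Lemma 1. The exceptional event contributes at most $1/N$. ∎

### 5.3 Distant Levels

Let $U_i$ be independent uniform points of $[0,1]^2$, let $\sigma_i$ be independent uniform signs, and put

$$\rho(N)=\mathbb E\max_{A\text{ increasing}}\sum_{i=1}^N\sigma_i\mathbb I_A(U_i).$$

By Hall's theorem, this is the expected number of positive points left unmatched by a maximum up-right matching to the negative points. We use the known estimate

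$$c\sqrt N(\log N)^{3/4}\le\rho(N)\le C\sqrt N(\log N)^{3/4},\qquad N\ge2. \tag{9}$$

The lower bound is due to Shor (1986). The upper bound is due to Leighton and Shor (1989) and Rhee and Talagrand (1988).

**Lemma 6:** *In either class, $\mathbb E\sup_F|(R_N-R)(E^{\rm far})|\le K(\log N)^{3/4}/\sqrt N$.*

**Proof:** We have

$$E^{\rm far}=\bigcap_j\bigcup_k\{\lambda_j(z_j)+r\le\lambda_k(z'_k)\}.$$

The set indexed by $j,k$ belongs to the class $\mathcal A_{jk}$ of increasing sets in the two variables $(z_j,-z'_k)$. By the Rademacher average of a class we mean $\mathbb E\sup_A\sum_i\sigma_i\mathbb I_A$, with the sum taken over the sample.

Under $\bar P\otimes\bar P$ these two variables can be represented as nondecreasing functions of independent uniform variables. So the Rademacher average of $\mathcal A_{jk}$ on $N'$ points from this product is at most $\rho(N')$.

Rejection sampling turns a point from the product into a point from $R$ with probability $1/(4B)$. For $N'=\lceil8BN\rceil$, Chebyshev's inequality shows that at least $N$ points are accepted with probability at least $1/3$. Deleting points cannot increase a conditional Rademacher average, by Jensen's inequality. The average on $N$ points from $R$ is therefore at most $3\rho(N')$.

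The indicators of $A\cap A'$ and $A\cup A'$ are 1-Lipschitz functions of $\mathbb I_A+\mathbb I_{A'}$. By the contraction principle (Ledoux and Talagrand, 1991), Rademacher averages are subadditive under both operations. Symmetrization now bounds the required expectation by $12n^2\rho(N')/N$, and Eq. 9 finishes the proof. ∎

## 6. A Fixed Number of Rankers

### 6.1 The Gap

Let $Q_0$ be the uniform distribution on $[0,1]^{2n}$. It is $n$-regular.

**Theorem 1:** *For every $n\ge2$ and every $B$-regular $Q$,*

$$\Delta_N(\mathcal H_n,Q)\le K'\,\frac{(\log N)^{3/4}}{\sqrt N}.$$

*Conversely, $\Delta_N(\mathcal H_n,Q_0)\ge c(\log N)^{3/4}/\sqrt N$ for all sufficiently large $N$.*

**Proof of the Upper Bound:** Combine Eq. 6 with Lemmas 5 and 6. All terms except that of Lemma 6 are at most $K'\sqrt{(\log N)/N}$.

**Proof of the Lower Bound:** We use two devices that will be needed again.

*Random orientation.* Draw independent uniform points $X_i,X_i'\in[0,1]^n$. Take $(X_i,X'_i)$ as the $i$-th training pair if $\sigma_i=1$, and the reversed pair otherwise. Let $e_i(H)=\operatorname{sgn}(H(X_i')-H(X_i))$. Under $Q_0$ every $H$ has $L(H)\ge1/2$. If $H$ ties no training pair, then $L_N(H)=\frac12-\frac1{2N}\sum_i\sigma_ie_i(H)$.

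Let $I$ be a set of indices that depends only on the points. If we choose $H$ without looking at the signs outside $I$, their terms have mean zero. Hence

$$\Delta_N(\mathcal C,Q_0)\ge\frac1{2N}\,\mathbb E\max_H\sum_{i\in I}\sigma_ie_i(H), \tag{10}$$

where $H$ ranges over the members of $\mathcal C$ that tie no pair in $I$. Ties outside $I$ can be broken by adding a small multiple of a function that is strictly increasing in $y_1$ on the sample. Every class to which we apply Eq. 10 is a convex cone containing such a function.

*Interleavings.* Fix an even $k$ and call $((b-1)/k,b/k)$ the $b$-th interval. Consider the learners $h_{j,b}=\min\{1,ky_j/b\}$ for $j=1,2$ and $b=1,\dots,k$. Merge the two sequences $(h_{1,b})_b$ and $(h_{2,b})_b$ into one list, preserving the order of each. Give the learner in position $i$ the weight $\epsilon^i$.

If $y_j$ is in interval $b_j$, then $h_{j,b}(y)<1$ exactly when $b\ge b_j$. The first learner in the list that is below 1 at $y$ is thus the earlier of $h_{1,b_1}$ and $h_{2,b_2}$. Of two given points, the one whose first such learner comes earlier is placed ahead, once $\epsilon$ is small. If the learner is the same, its coordinate decides.

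Now let $I$ consist of the indices with $X_{i1}<\frac12<X_{i2}$ and $X'_{i2}<\frac12<X'_{i1}$. Its size is binomial with mean $N/16$. Given $I$, the points $U_i=(1-2X_{i1},2X'_{i2})$, $i\in I$, are independent and uniform on the square. Take $k$ so large that all sample coordinates lie in different intervals. Let $b_i$ and $b_i'$ be the intervals of $X_{i1}$ and $X'_{i2}$.

Given an increasing set $A$, list the learners with $b\le k/2$ first. Among them, put $h_{1,b}$ before $h_{2,b'}$ exactly when $b\le b_i$ and $b'\ge b'_i$ for some $i\in I$ with $U_i\in A$. This rule is monotone in $b$ and $b'$, so it defines an interleaving. Since $A$ is increasing, for small $\epsilon$ it gives $e_i(H)=2\mathbb I_A(U_i)-1$ for all $i\in I$. By Eq. 10 the gap is at least $\mathbb E\rho(|I|)/N$, and Eq. 9 completes the proof. ∎

In applications one query supplies many dependent pairs. The upper bounds on the gap remain valid for $N$ independent queries, each supplying a probability distribution over pairs with mean $Q$. To see this, draw one pair from each query and apply Jensen's inequality to the supremum.

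### 6.2 Ensembles without Training Errors

When boosting drives the training loss to zero, the logarithm disappears.

**Theorem 2:** *Let $n\ge2$ and let $Q$ be $B$-regular. For $0<\varepsilon<1$, the error sets $\{H(y)\ge H(y')\}$, $H\in\mathcal H_n$, are covered by $e^{K'/\varepsilon}$ brackets of size at most $\varepsilon$. With probability at least $1-e^{-\sqrt N}$, every $H\in\mathcal H_n$ with $L_N(H)=0$ satisfies*

$$L(H)\le K'/\sqrt N .$$

*Conversely, for every $N$ and every learning rule there are an $n$-regular $Q$ and an $H^*\in\mathcal H_n$ with $L(H^*)=0$ for which the rule has expected loss at least $c/\sqrt N$.*

**Proof of the Upper Bound:** The occupied levels $\ell_1<\dots<\ell_q$ are the finite values of $\lambda_j(s)$ at integers $0\le s<m$, so $q\le nm$. We record $q$ and the following data.

1. For each $j$, the position of $\lambda_j(s)$ in this list as a function of $s$, with position 0 for $-\infty$. By monotonicity there are at most $2^{m+q}$ choices for each $j$.
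2. The numbers $\min\{\ell_{i+1}-\ell_i,r\}$, with at most $r^q$ choices.
3. The widths, with at most $2^{4nm}$ choices by Lemma 1.

These data determine $E^{\rm far}$ and the type of every occupied level. For each such level we also record its bracket from Lemma 4, at an accuracy $\delta\in[1/(2W_\ell),1/W_\ell]$. This allows at most $\exp(K'\sum_\ell W_\ell^p)\le e^{K'm}$ further choices.

Taking unions gives $e^{K'm}$ brackets for the sets $E_F$, each of size at most $\sum_\ell KW_\ell/m^2\le K/m$. Eq. 3 turns them into brackets for the error sets, of size at most $K/m$ under $Q$. The choice $m=\lceil K/\varepsilon\rceil$ proves the first claim.

Now take $m=\lfloor\sqrt N\rfloor$. With probability at least $1-e^{-\sqrt N}$, the sample meets the lower set of every bracket whose lower set has probability at least $(K'm+\sqrt N)/N$. If $L_N(H)=0$, the sample misses the lower set of the bracket of $H$. Hence $L(H)\le(K'm+\sqrt N)/N+K/m$.

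**Proof of the Lower Bound:** Let $k=2\lceil2\sqrt N\rceil$. For $\omega\in\{\pm1\}^k$ take the interleaving $h_{1,1},h_{2,1},h_{1,2},h_{2,2},\dots$, with $h_{1,b}$ and $h_{2,b}$ exchanged when $\omega_b=-1$. Let $H^*$ be the resulting ensemble. Let $Q$ be the distribution of two independent uniform points ordered by $H^*$. Ties have probability zero, and $Q$ is $n$-regular.

As $\epsilon\to0$ the orientation of almost every pair converges. For fixed $N$ the sample distribution then converges in total variation, so it suffices to treat the limiting orientation.

In the limit, $\omega_b$ affects a pair only if both $\min(y_1,y_2)$ and $\min(y_1',y_2')$ lie in interval $b$. This has probability at most $4/k^2$. With probability at least $3/4$, no training pair is of this kind.

For $b\le k/2$, however, $\omega_b$ decides all pairs with $y_1,y_2'$ in interval $b$ and $y_2,y_1'>1/2$. These sets are disjoint and each has measure $1/(4k^2)$. For uniformly random $\omega$, the expected loss of any rule is therefore at least

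$$\frac k2\cdot\frac34\cdot\frac12\cdot\frac1{4k^2}\ge\frac c{\sqrt N}.\qquad∎$$

## 7. Many Rankers

The constant in Theorem 1 grows quickly with $n$. The next result gives a sample size that is polynomial in the number of rankers, and determines the price in the exponent.

**Theorem 3:** *For every $n\ge2$ and every $B$-regular $Q$,*

$$\Delta_N(\mathcal H_n,Q)\le\Delta_N(\mathcal M_n,Q)\le(nB)^C\,\frac{(\log N)^{2/3}}{N^{1/3}} .$$

*Conversely, for every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for infinitely many $N$, some $n\le N^\varepsilon$ and some $4$-regular $Q$ satisfy $\Delta_N(\mathcal H_n,Q)\ge c_\varepsilon N^{-1/3}$. In particular, no bound of the form $\mathrm{poly}(n)N^{-\alpha}$ with $\alpha>1/3$ holds for all $4$-regular distributions.*

**Proof of the Upper Bound:** Combine Eq. 6, the second case of Lemma 5, and Lemma 6.

**Proof of the Lower Bound:** Fix an integer $k>2/(3\varepsilon)$ and let $b$ be a large integer. Put $\mathcal V=(\mathbb F_2^b)^k$ and $D=2^{bk}$. We use $n=k2^{b+1}$ rankers, indexed by $(i,u,e)\in\{1,\dots,k\}\times\mathbb F_2^b\times\mathbb F_2$. For $v\in\mathcal V$, let coordinate $(i,u,e)$ of $x(v)$ be 1 if $\langle u,v_i\rangle=e$, and $1/2$ otherwise. The instances are $\tau x(v)$ with $\tau\in[1/2,1]$.

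For $u\in\mathcal V$ and $e\in\mathbb F_2^k$, the function $\min_iy_{i,u_i,e_i}$ is an MWGR learner. At $\tau x(v)$ it equals $\tau$ if $\langle u_i,v_i\rangle=e_i$ for all $i$, and $\tau/2$ otherwise. Summing over all $e$ of one parity and multiplying by 4 gives ensembles

$$H_{u,\pm}(\tau x(v))=\tau\big(2^k+1\pm\chi_u(v)\big),\qquad\chi_u(v)=(-1)^{\sum_i\langle u_i,v_i\rangle}.$$

Every $\xi:\mathcal V\to[-1,1]$ has an expansion $\sum_u\hat\xi(u)\chi_u$ with $\sum_u|\hat\xi(u)|\le\sqrt D$, by Parseval's identity. Give weight $|\hat\xi(u)|$ to the ensemble $H_{u,\pm}$ of the matching sign. Then add a multiple of $(H_{0,+}+H_{0,-})/2$ that brings the total weight to $\sqrt D$. We obtain $H_\xi\in\mathcal H_n$ with

$$H_\xi(\tau x(v))=\tau(\Lambda+\xi(v)),\qquad\Lambda=(2^k+1)\sqrt D .$$

Let $Y=\tau x(v)$ and $Y'=\tau'x(0)$. Here $\tau,\tau'$ are uniform on $[1/2,1]$, $v$ is uniform on $\mathcal V\setminus\{0\}$, and all three are independent. If $P$ is the equal mixture of the distributions of $Y$ and $Y'$, then $Q\le4P\otimes P$. Since $(\tau+2s)x(v)\ge\tau x(v)+s\mathbf 1$, the second condition of Eq. 1 also holds with $B=4$.

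Take $\xi(0)=0$ and $\xi(v)=\pm1$ otherwise. Changing $\xi(v)$ from $-1$ to $1$ adds to the error set the event $\Omega_v$ that $v$ is drawn and

$$\tau(\Lambda-1)<\tau'\Lambda\le\tau(\Lambda+1).$$

These events are disjoint. Their common probability $q$ satisfies $1\le q\Lambda(D-1)\le4$.

For $N=\lfloor\Lambda(D-1)/8\rfloor$ we have $q\le1/(2N)$. The empirical frequency of $\Omega_v$ is a multiple of $1/N$, so it differs from $q$ by at least $q$. As $\xi$ varies, the largest and smallest values of $L_N(H_\xi)-L(H_\xi)$ therefore differ by at least $(D-1)q\ge1/\Lambda$. The gap is at least $1/(2\Lambda)$.

For fixed $k$ and $b\to\infty$, $\Lambda$ is of order $N^{1/3}$ and $n$ is of order $N^{2/(3k)}$. This proves the claim. ∎

## 8. Other Weak Learners

The upper bounds used the minimum in Eq. 2 and concavity in Lemma 2. Neither property suffices alone.

Let $\mathcal S_n$ consist of the finite nonnegative sums of the learners $\min\{1,\sum_j\gamma_jy_j\}$ with $\gamma\ge0$. Like MWGR, these learners are nondecreasing and concave and have $n$ parameters. Let $\mathcal B_n$ be built in the same way from the minima of binary learners, $\min_j\mathbb I[y_j\ge\theta_j]$.

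**Theorem 4:** *Let $n\ge2$, and let $\mathcal C$ be $\mathcal S_n$ or $\mathcal B_n$. There is $c_n>0$ such that*

$$\Delta_N(\mathcal C,Q_0)\ge c_nN^{-2/(n+3)} .$$

*Moreover, $\Delta_N(\mathcal C,Q_0)\ge1/4$ whenever $8N^2\le e^{n/288}$.*

The proof adapts the classical use of disjoint caps for convex sets (see Dudley, 1982). It also uses rapidly growing weights to represent a finite order (see Chambers and Echenique, 2009).

**Proof:** Suppose that points $x_1,\dots,x_M$ and vectors $\gamma_i\ge0$ satisfy

$$\gamma_i\cdot x_i<\gamma_i\cdot x_k\qquad\text{for all }k>i. \tag{11}$$

Then both classes contain a function with $H(x_1)<\dots<H(x_M)$.

For $\mathcal S_n$, rescale each $\gamma_i$, $i<M$, so that its learner is below 1 at $x_i$ and equal to 1 at all later points. Give it weight $\epsilon^i$, with $\epsilon$ small. For $\mathcal B_n$, Eq. 11 implies $x_i\not\ge x_k$ for $k>i$. Hence $\sum_k2^k\mathbb I[y\ge x_k]$ takes a value in $[2^i,2^{i+1})$ at $x_i$.

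**Case 1: Fixed $n$.** Let $q(y)=\|2\cdot\mathbf 1-y\|_2^2$. With $\gamma_i=2\cdot\mathbf 1-x_i$, Eq. 11 becomes

$$q(x_k)-q(x_i)<\|x_k-x_i\|_2^2 .$$

For $0<s\le1$, divide the cube into at most $5n/s^2$ layers according to $\lfloor q(y)/s^2\rfloor$. Since $|\partial q/\partial y_1|\ge2$, a layer has volume at most $s^2$. Its intersection with a ball of radius $s$ has volume at most $2^ns^{n+1}$.

Call $(X_i,X_i')$ a candidate if both points lie in one layer. By the Cauchy–Schwarz inequality this has probability at least $s^2/(5n)$. Put $i$ in $I$ if it is a candidate and neither of its points is within distance $s$ of another point of a candidate in that layer, its own partner included.

The probability that a pair is a candidate with its two points within distance $s$ is at most $2^ns^{n+1}$. Given a candidate, the probability of a conflict with another pair is at most $4N2^ns^{n+3}$. Take $s^{n+3}=c_n'/N$ with $c'_n$ small. Then $\mathbb E|I|\ge Ns^2/(20n)$.

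List the points of the pairs in $I$ by decreasing layer, and arbitrarily within layers. Eq. 11 holds, so every orientation of these pairs is realized. By Eq. 10 the gap is at least $\mathbb E|I|/(2N)\ge s^2/(40n)$.

**Case 2: Large $n$.** For independent uniform points $x$ and $x'$, the product $(\mathbf 1-x)\cdot(x'-x)$ is a sum of $n$ independent terms in $[-1,1]$, each with mean $1/12$. By Hoeffding's inequality it is positive except with probability $e^{-n/288}$. If $8N^2\le e^{n/288}$, then with probability at least $1/2$ every order of the $2N$ sample points satisfies Eq. 11, with $\gamma_i=\mathbf 1-x_i$. On this event some $H$ has $L_N(H)=0$, while $L(H)\ge1/2$. ∎

## 9. Discussion

Melnik et al. (2007) proposed that the weak learner can regularize rankboost. For regular rank distributions their learner does so without any limit on the rounds, any bound on the weights or any condition on the margins. For a fixed number of rankers, the worst gap exceeds the parametric order by exactly $(\log N)^{3/4}$.

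The reason is more specific than consistency in preference and confidence. The class $\mathcal S_n$ also has that property, and its gap is polynomially larger for every $n\ge2$. With MWGR, the minimum confines the coarse structure of an ordering to one chain of nested boxes. Concavity then makes the order within each level stable under small changes of the function.

Our results concern estimation. They do not say how well MWGR ensembles approximate a given ranking function, or how quickly a good ensemble can be found. The power of the logarithm in Theorem 3 and the exact rate for $\mathcal M_n$ with fixed $n$ remain open.

## Appendix A.

Lemma 3 uses a crude covering bound for multivariate distribution functions. The proof is the standard dyadic decomposition. Sharper entropy estimates in $L_2$ are given by Blei et al. (2007).

**Lemma 7:** *Let $\zeta_1,\dots,\zeta_M\in\mathbb R^n$, with $M\ge2$, and let $0<\varepsilon\le1$. The positive measures $\nu$ of mass at most one can be split into at most $\exp(K'\varepsilon^{-1}\log^{2n+1}M)$ classes, within each of which every value $\nu\{v:v<\zeta_i\}$ varies by at most $\varepsilon$.*

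**Proof:** Cut each axis at the coordinates of the $\zeta_i$ into intervals closed on the left. Add further cuts until there are $2^b$ intervals, where $b=\lceil\log_2(M+1)\rceil$. A dyadic box is a product of dyadic blocks of these intervals. Each set $\{v<\zeta_i\}$ is a disjoint union of at most $(b+1)^n$ dyadic boxes.

Classify $\nu$ by the masses of all dyadic boxes, rounded down to multiples of $\varepsilon/(b+1)^n$. This gives the required accuracy.

There are $(b+1)^n$ shapes of dyadic boxes, and boxes of one shape are disjoint. Their rounded masses are thus described by a list, with repetitions, of at most $(b+1)^n/\varepsilon$ boxes out of at most $2^{nb}$. The number of classes is at most $(2^{nb}+1)^{(b+1)^{2n}/\varepsilon}$. ∎
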